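# A Short Proof of the Multi-class Bound for Distribution Free Domain Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A guarantee for domain generalization has to account for both the sampling of domains and the sampling of observations within them. We give a short proof of the multi-class generalization bound of Tong et al. (2023, Theorem 1). Its main step replaces a centered margin loss by a linear function, by conditioning on a single random sign. Beyond the Jensen and Cauchy–Schwarz inequalities, the only outside result is McDiarmid's inequality, used once. The printed bound needs two unstated conditions, and we show that it is false if either is omitted. We prove a bound that needs neither condition. When both hold, it is sharper than the printed bound and implies it with the original constants.

## 1. Introduction

In domain generalization (DG), a classifier is trained on several source domains and evaluated on a new domain. Blanchard et al. (2011) analyzed this problem by attaching a distribution to each covariate and placing a product kernel on the resulting pairs. Their analysis was adapted to learned kernel features by Muandet et al. (2013) and Hu et al. (2020), and to multi-class losses by Deshmukh et al. (2019). Tong et al. (2023) stated a multi-class margin bound for their distribution free DG (DFDG) procedure.

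The usual proof splits the error into three parts. Estimation of the distributions is handled by a Hilbert space concentration inequality and a union bound. The within-domain and between-domain errors each require their own concentration, symmetrization and complexity estimates. Deshmukh et al. (2019) follow this plan, and a two-level split also appears in the recent work of Wang et al. (2026). The terms of the DFDG bound match the three-part plan, although we have not seen the supplement containing its original proof.

The shortest route we know from published tools starts with a device of Blanchard et al. (2021): treat a whole sample as one independent unit and select one observation from it. One then symmetrizes with a ghost sample and applies the vector contraction inequality of Maurer (2016) or Cortes et al. (2016), which in turn rests on Khintchine's inequality.

We keep the selection device and replace the rest of this chain by one inequality, proved from scratch in a few lines. It handles the centering, the truncated loss and the competition among classes together. The resulting proof uses no ghost sample, Khintchine inequality, covering number, Hilbert space tail bound or union bound.

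Section 2 fixes the setting and Section 3 states the replacement inequality. Section 4 gives the generalization bound and its relation to the printed one, and Section 5 concludes. All proofs are included in the supplementary materials (SM) below. The main argument occupies SM A and B.

## 2. Framework of the DG problem

### 2.1. Sampling model

There are $c\ge2$ classes and $m$ source domains, drawn independently from a super distribution $\mathscr P$. Write $P_j^s$ for the distribution of the covariate in class $j$ of domain $s$. Given the domains, the observations $x_{j,i}^s\sim P_j^s$, $1\le i\le\bar n$, are all independent. We call the sample indexed by $(s,j)$ a *cell* and denote its empirical distribution by $\hat P_j^s$.

We group the data into $N$ independent *blocks* of equal size. One may always use the domains, so that $N=m$. One may use the cells, so that $N=cm$, under the following condition.

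**Condition (I).** The $c$ class-conditional distributions of a domain are independent under $\mathscr P$.

### 2.2. Kernels and scoring functions

Let $k_1,k_2$ be kernels on the observation space $\mathcal X$, and let $\mathfrak K$ be a kernel on the reproducing kernel Hilbert space (RKHS) of $k_2$. Put $\mu_P=\int\phi_{k_2}\,dP$, where $\phi_k$ denotes the canonical feature map of a kernel $k$. On extended covariates $\tilde x=(P,x)$, use the kernel
$$\bar k\big((P,x),(P',x')\big)=\mathfrak K(\mu_P,\mu_{P'})\,k_1(x,x'),$$
with RKHS $\mathcal H$ and feature map $\phi$. The following is Assumption 2 of Tong et al. (2023).

**Assumption 1.** The space $\mathcal X$ is compact metric. The kernels $k_1,k_2$ are continuous and universal, and $\mathfrak K$ is universal on compact sets. These three kernels have bounds $U_1^2,U_2^2,U_{\mathfrak K}^2$, and $\phi_{\mathfrak K}$ has Lipschitz constant $L_{\mathfrak K}$.

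Our upper bounds do not use universality. The assumption makes all the Hilbert spaces separable, and the product form of $\bar k$ gives
$$\|\phi(\tilde x)\|\le U_1U_{\mathfrak K},\qquad \|\phi(P,x)-\phi(P',x)\|\le U_1L_{\mathfrak K}\|\mu_P-\mu_{P'}\|.\tag{1}$$

For $w=(w_1,\dots,w_c)\in\mathcal H^c$, let $\|w\|^2=\sum_j\|w_j\|^2$ and $g_w(\tilde x,j)=\langle w_j,\phi(\tilde x)\rangle$. The DFDG family $\mathcal G_{\bar k}$ consists of the $g_w$ whose weights are the rows of a product $AW^T$ with $\|AW^T\|\le q\Lambda$. Here $A\in\mathbb R^{c\times q}$, and $W$ has $q$ columns in $\mathcal H$. We work uniformly over
$$\mathcal W_D=\{w:\ \max_j\|w_j\|\le q\Lambda,\ \|w\|\le D\},$$
so $W$ may depend on the data. If the norm on $AW^T$ is the Hilbert–Schmidt norm, then $D=q\Lambda$ covers $\mathcal G_{\bar k}$. The choice $D=\sqrt c\,q\Lambda$ also covers the operator norm and every $\ell_p$ norm of the row norms.

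### 2.3. Margin loss and risk

Fix $\rho>0$. The margin and the margin loss are
$$r_w(\tilde x,y)=\min_{j\ne y}\langle w_y-w_j,\phi(\tilde x)\rangle,\qquad \ell_w=\min\{1,\max\{0,1-r_w/\rho\}\}.$$
A minimum moves by no more than the largest change in its entries. Hence
$$|\ell_w(\tilde x,y)-\ell_{w'}(\tilde x',y)|\le\frac1\rho\max_j\big|\langle w_y-w_j,\phi(\tilde x)\rangle-\langle w'_y-w'_j,\phi(\tilde x')\rangle\big|.\tag{2}$$

The empirical loss of Tong et al. (2023) and the corresponding population risk are
$$\hat R_{n,\rho}(g_w)=\frac1{cm\bar n}\sum_{s,j,i}\ell_w\big((\hat P_j^s,x_{j,i}^s),j\big),\qquad R(g_w)=\frac1c\sum_j\Pr\{r_w((P_j,x_j),j)\le0\},$$
where $P_1,\dots,P_c$ come from a fresh domain and $x_j\sim P_j$.

That paper leaves the law of the test pair implicit and asserts $R\le E\hat R_{n,\rho}$. Our upper bounds also hold for any other definition of $R$ with that property, since Step 1 in SM B is then unnecessary.

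## 3. Linear replacement of the loss

By (2), the increments of the loss in $w$ are controlled by $c$ linear functions. The next proposition shows that, inside an expected supremum, the centered loss can be exchanged for a randomly signed sum of these functions.

**Proposition 1.** *Let $\mathcal W$ be a nonempty bounded subset of a separable Hilbert space. Let a random function $f:\mathcal W\to[0,1]$ and bounded random vectors $v_1,\dots,v_c$ satisfy*
$$|f(w)-f(w')|\le\max_j|\langle w-w',v_j\rangle|\qquad\text{for all }w,w'\in\mathcal W.\tag{3}$$
*Put $\xi=\sum_j\varepsilon_jv_j$, where the $\varepsilon_j$ are uniform signs, independent of one another and of $(f,v_1,\dots,v_c)$. Then, for every nonrandom bounded continuous $H:\mathcal W\to\mathbb R$,*
$$E\sup_w\{H(w)+Ef(w)-f(w)\}\le E\sup_w\{H(w)+2\langle w,\xi\rangle\}.\tag{4}$$

The proof is in SM A. Comparing two points and replacing one summand at a time is the method of Meir & Zhang (2003), extended to vectors by Maurer (2016). The centering is removed by the convexity underlying classical symmetrization. Lipschitz conditions involving a maximum norm were used by Cortes et al. (2016), Lei et al. (2019) and Foster & Rakhlin (2019). The last two works obtain a better dependence on $c$ through covering numbers, at the cost of logarithmic factors.

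Up to its constant, (4) follows from symmetrization and Maurer's argument. The simplification is that, for a given pair $w,w'$, a single index attains the maximum in (3), so only one sign needs to be examined.

## 4. Generalization bound

Write $B=q\Lambda U_1U_2L_{\mathfrak K}/\rho$, and let $\delta\in(0,1)$.

**Theorem 1.** *Suppose that Assumption 1 holds. Let $N=m$, or let $N=cm$ if (I) holds. With probability at least $1-\delta$, every $w\in\mathcal W_D$ satisfies*
$$R(g_w)\le\hat R_{n,\rho}(g_w)+\frac{2B}{\sqrt{\bar n}}+\frac{DU_1U_{\mathfrak K}}{\rho}\sqrt{\frac{8c}{N}}+\sqrt{\frac{\log\delta^{-1}}{2N}}.\tag{5}$$

For comparison, Theorem 1 of Tong et al. (2023) asserts that, with probability at least $1-\delta$, every $g\in\mathcal G_{\bar k}$ satisfies
$$R(g)\le\hat R_{n,\rho}(g)+B\left(6\sqrt{\frac{\log(2cm/\delta)}{\bar n}}+4\sqrt{\frac c{m\bar n}}+4\sqrt{\frac cm}\right)+\sqrt{\frac{\log\delta^{-1}}{2cm\bar n}}+\sqrt{\frac{\log\delta^{-1}}{2cm}}.\tag{6}$$
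The last term of (6) counts $cm$ independent units, which corresponds to (I). In addition, (6) measures the size of $\phi_{\mathfrak K}$ by $U_2L_{\mathfrak K}$ instead of $U_{\mathfrak K}$, which corresponds to a second condition.

**Condition (K).** $U_{\mathfrak K}\le U_2L_{\mathfrak K}$.

This holds for the Gaussian kernels in the experiments of that paper. There $\mathfrak K$ has bandwidth one, so $U_{\mathfrak K}=U_2=1$ and $L_{\mathfrak K}\ge1$.

**Corollary 1.** *Suppose that Assumption 1 and (K) hold.*

*(a) Under (I), assertion (6) holds for all values of the parameters and for each of the norms in Section 2.2.*

*(b) Without (I), it still holds for the Hilbert–Schmidt norm whenever $\delta\ge e^{-2cB^2}$ or $\bar n\le32B^2m$.*

In case (a), the bound (5) improves on (6). The factor $\sqrt{\log(2cm/\delta)}$ and both terms involving $m\bar n$ disappear. In particular, $\bar n$ need not grow faster than $\log(cm)$ for the error terms to vanish.

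No proof of (6) can simply omit either condition.

**Proposition 2.** *Under Assumption 1, assertion (6) can fail (a) when (I) holds but (K) does not, and (b) when (K) holds but (I) does not.*

## 5. Conclusion

The DFDG bound follows from a variance calculation, the replacement inequality (4) and one use of bounded differences. Read without (I) and (K), the printed statement is false, and (5) with $N=m$ is a valid substitute.

One limitation is inherited from the original formulation: the extended covariate contains a class-conditional distribution, which is unknown for an unlabeled point. For $N=m$, the same proof gives (5) when the distributions in the training and test covariates are replaced by their averages over the classes. Under equal class priors, these averages are the domain marginals.

## Supplementary Materials

All functions of $w$ below are continuous on a separable set, so their suprema are measurable.

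### A. Proof of Proposition 1

Fix a realization of $(f,v_1,\dots,v_c)$ and two points $w,w'$. By (3), there are an index $j$ and a sign $\sigma$ such that
$$f(w)-f(w')\le\sigma\langle w-w',v_j\rangle.$$
Bound the following supremum from below by taking $u=w$ when $\varepsilon_j=\sigma$, and $u=w'$ otherwise. The other signs average to zero, so
$$
\begin{aligned}
E_\varepsilon\sup_u\{H(u)+2\langle u,\xi\rangle\}
&\ge\tfrac12H(w)+\tfrac12H(w')+\sigma\langle w-w',v_j\rangle\\
&\ge\tfrac12(H+2f)(w)+\tfrac12(H-2f)(w').
\end{aligned}
$$
Take suprema over $w,w'$ and then expectations. The right side of (4) is therefore at least
$$\tfrac12E\sup(H+2f)+\tfrac12E\sup(H-2f).$$
This is at least the left side of (4), because $H+Ef-f=\tfrac12E(H+2f)+\tfrac12(H-2f)$. ∎

### B. Proof of Theorem 1

Abbreviate $\hat R(w)=\hat R_{n,\rho}(g_w)$, and put $\Delta=\sup_{w\in\mathcal W_D}\{E\hat R(w)-\hat R(w)\}$. Centering at $E\hat R$ and selecting one observation per block follow Blanchard et al. (2021).

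**Step 1: the bias.** Given $P_j^s$, the embedding $\mu_{\hat P_j^s}$ is an average of $\bar n$ independent vectors with mean $\mu_{P_j^s}$ and norm at most $U_2$. Thus
$$E\|\mu_{\hat P_j^s}-\mu_{P_j^s}\|\le\big(E\|\mu_{\hat P_j^s}-\mu_{P_j^s}\|^2\big)^{1/2}\le U_2/\sqrt{\bar n}.$$
Fix $w\in\mathcal W_D$. By (1), (2) and $\|w_y-w_j\|\le2q\Lambda$, replacing every $\hat P_j^s$ by $P_j^s$ changes $E\hat R(w)$ by at most $2B/\sqrt{\bar n}$. After this replacement the expectation is at least $R(g_w)$, since $\ell_w\ge I(r_w\le0)$. Hence, for all $w\in\mathcal W_D$,
$$R(g_w)\le E\hat R(w)+\frac{2B}{\sqrt{\bar n}}\le\hat R(w)+\frac{2B}{\sqrt{\bar n}}+\Delta.\tag{7}$$

**Step 2: the mean of $\Delta$.** From each block $b$, independently and uniformly select one labeled extended observation $(\tilde x_b,y_b)$, and set $f_b(w)=\ell_w(\tilde x_b,y_b)$. These $N$ observations are independent, because each $\hat P_j^s$ is computed within one block. Given the data, $N^{-1}\sum_bf_b$ has mean $\hat R$. Jensen's inequality gives
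$$N\,E\Delta\le E\sup_w\sum_{b=1}^N\{Ef_b(w)-f_b(w)\}.$$

Define $v_{bj}\in\mathcal H^c$ by
$$\langle w,v_{bj}\rangle=\rho^{-1}\langle w_{y_b}-w_j,\phi(\tilde x_b)\rangle.$$
Then (2) gives (3) for $f_b$, and (1) gives $\|v_{bj}\|\le\sqrt2\,U_1U_{\mathfrak K}/\rho$.

Apply Proposition 1 to $b=1,\dots,N$ in turn. Each time, condition on the selected observations and signs of the other blocks, and let $H$ be the sum of their current terms. This yields
$$
N\,E\Delta\le2E\sup_w\Big\langle w,\sum_{b,j}\varepsilon_{bj}v_{bj}\Big\rangle
\le2D\Big(\sum_{b,j}E\|v_{bj}\|^2\Big)^{1/2}
\le\frac{DU_1U_{\mathfrak K}}\rho\sqrt{8cN}.\tag{8}
$$
The middle inequality uses Cauchy–Schwarz and the orthogonality of the signs.

**Step 3: concentration.** McDiarmid's (1989) inequality states that if a function of $N$ independent variables changes by at most $1/N$ when any one variable is changed, then it exceeds its mean by more than $t>0$ with probability at most $e^{-2Nt^2}$. Since $0\le\ell_w\le1$, it applies to $\Delta$ as a function of the blocks. With probability at least $1-\delta$,
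$$\Delta\le E\Delta+\sqrt{\frac{\log\delta^{-1}}{2N}}.$$
Together with (7) and (8), this proves (5). ∎

### C. Proof of Corollary 1

Take $(N,D)=(cm,\sqrt c\,q\Lambda)$ in (a), and $(N,D)=(m,q\Lambda)$ in (b). In both cases, (K) bounds the error terms in (5) by
$$\frac{2B}{\sqrt{\bar n}}+\sqrt8\,B\sqrt{\frac cm}+\sqrt{\frac{\log\delta^{-1}}{2N}}.$$
Since $\log(2cm/\delta)>1$, part (a) follows term by term.

For (b), if $\delta\ge e^{-2cB^2}$, the last term is at most $B\sqrt{c/m}$, and $\sqrt8+1<4$. If $\bar n\le32B^2m$, the last term is at most $4B\sqrt{\log(\delta^{-1})/\bar n}$. Its sum with the first term is then at most $6B\sqrt{\log(2cm/\delta)/\bar n}$. ∎

### D. Proof of Proposition 2

Both examples have equal class priors, $q=c$, $\rho=1/2$, a compact set $\mathcal X\subset\mathbb R$, and
$$k_1(x,x')=k_2(x,x')=e^{-(x-x')^2/2},\qquad\mathfrak K(u,v)=e^{-\eta^2\|u-v\|^2/2},\qquad0<\eta\le1.$$
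Gaussian kernels are universal on compact subsets of separable Hilbert spaces (Christmann & Steinwart, 2010). Also $2-2\mathfrak K(u,v)\le\eta^2\|u-v\|^2$. Thus Assumption 1 holds with $U_1=U_2=U_{\mathfrak K}=1$ and $L_{\mathfrak K}=\eta$.

For $h_1,\dots,h_c$ in the RKHS of $k_1$, consider
$$g((P,x),j)=\mathfrak K(0,\mu_P)\,h_j(x).$$
Its $j$th weight has norm at most $\|h_j\|$. Taking $A$ diagonal shows that $g\in\mathcal G_{\bar k}$ whenever $\sum_j\|h_j\|\le\Lambda$. The $h_j$ can take any prescribed values on a finite set, because Gaussian Gram matrices at distinct points are invertible. Finally, $\mathfrak K(0,\mu_P)\ge e^{-1/2}>\rho$. So if $h_j(x)=I(j=j_0)$ for all $j$, both the margin loss and the classification loss at $((P,x),y)$ equal $I(y\ne j_0)$.

**(a)** Take $\mathcal X=[0,1]$, $c=2$, $m=16$, $\bar n=1$ and $\delta=1/e$. Draw all class-conditional distributions independently from one law on atomless distributions, so that (I) holds. The extended test covariate is independent of its label, and hence $R(g)\ge1/2$ for every $g$.

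The 32 training points are almost surely distinct. Let $h_j$ be the minimum norm interpolant of the indicator of class $j$ on these points, which gives $\hat R_{n,\rho}(g)=0$. Fix $\Lambda$ so large that $\|h_1\|+\|h_2\|\le\Lambda$ with probability at least $1/2$. This choice does not depend on $\eta$.

As $\eta\to0$, we have $B\to0$, and the right side of (6) tends to $1/8+1/8$. For small $\eta$, the inequality therefore fails with probability at least $1/2>\delta$.

**(b)** Take $\eta=1$, so that (K) holds, and let $c=50$ and $\mathcal X=\{1,\dots,c\}$. Each domain has a parameter $\theta$ drawn from the symmetric triangular density on $[0,1]$, which is unimodal. Given $Y=j$, let $X=j$ with probability $1-\theta$, and $X=j+1$ (cyclically) otherwise.

Take $h_j(x)=I(x=j)$ and $\Lambda=\sum_j\|h_j\|$. Both losses equal $I(X\ne Y)$, so $R(g)=1/2$.

With probability $32^{-m}$, all source domains have $\theta\le1/8$. Given this event, Markov's inequality shows that $\hat R_{n,\rho}(g)\le1/4$ with probability at least $1/2$. Now set $\delta=e^{-4m}$ and $\bar n=m^2$. The last term of (6) equals $1/5$, and its other error terms tend to zero as $m\to\infty$. Since $1/4+1/5<1/2$, for large $m$ the inequality fails with probability at least $32^{-m}/2>\delta$. ∎
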